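# Modular Circulation: A Constant Factor on Two-Way Networks and Polynomial Hardness on One-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasler and Mount introduced the problem of finding a cheapest flow that meets given vertex demands modulo $\lambda$, and they gave a $4(\lambda-1)$-approximation. We ask whether the factor must grow with the modulus, and we show that the answer depends on the edge directions. For two-way networks, in which every edge has a reverse edge of the same weight, we give a deterministic polynomial time algorithm whose approximation factor is an absolute constant, even when $\lambda$ is written in binary. On these networks the result extends to any nondecreasing concave cost of the flow value that vanishes at zero and is common to all edges. For general directed networks and every sufficiently large fixed $\lambda$, we show that no polynomial time algorithm achieves a factor below $\Omega((\lambda/\log\lambda)^{1/4})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

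**Keywords:** Network flows and circulations, Traffic management, Approximation algorithms, Hardness of approximation

## 1 Introduction

Minimum-cost flow is solvable in polynomial time, but it becomes hard when the demands need only be met modulo an integer. A solver must then decide where multiples of the modulus are created and where they are absorbed. In this paper, we study how well these decisions can be made when the modulus is large.

Let $G=(V,E)$ be a directed graph with nonnegative integer edge weights $w_e$. Let $\lambda\ge2$, and let each vertex have a demand $d(v)\in\mathbb Z_\lambda$. Write $\partial f(v)$ for the net flow of $f$ into $v$. The *$\lambda$-CMD problem* (circulation with $\lambda$-modular demands) of Dasler and Mount [6] is to find $f:E\to\{0,\dots,\lambda-1\}$ minimizing $\sum_e w_ef_e$ subject to
$$\partial f(v)\equiv d(v)\pmod\lambda\qquad\text{for all }v\in V.$$
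We call the network *two-way* if every edge has a reverse edge of equal weight. Equivalently, $G$ is undirected, flow values are signed integers relative to a fixed orientation, and the cost is $\sum_e w_e|f_e|$.

Dasler and Mount solved the case $\lambda=2$, proved NP-hardness for $\lambda=3$, and obtained the factor $4(\lambda-1)$. Two general methods also apply. The forest algorithm of Goemans and Williamson [11] gives $2(\lambda-1)$. On two-way networks, tree embeddings [9], used as in [3], give $O(\log n)$, where $n=|V|$. To our knowledge, $O(\min(\lambda,\log n))$ was the best factor available for two-way networks. Approximation schemes are known for related decoding problems on fixed translation-invariant lattices [13]. Our main results are:

- On two-way networks, $\lambda$-CMD has a deterministic $O(1)$-approximation. The constant is absolute, and the running time is polynomial with $\lambda$ in binary (see Section 4).
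- On general networks, for every sufficiently large fixed $\lambda$, the problem cannot be approximated within $\Omega((\lambda/\log\lambda)^{1/4})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (see Section 5).
- On two-way networks, there is also an $O(1)$-approximation for the cost $\sum_e w_e\phi(|f_e|)$, where $\phi$ is any nondecreasing concave function with $\phi(0)=0$ (see Section 6).

We have not optimized the constants, which are large, and we do not determine the exact exponent for general networks.

The main difficulty is that small demands may cancel one another, or may be gathered until they wrap around the modulus. Either event leaves a remainder, which faces the same choice at a larger distance. Treating the distance scales separately loses a constant at each scale. We instead start from a fractional guess of the optimal flow magnitudes, and we build a hierarchy of clusters whose total cost is charged to that guess. Either the hierarchy yields a solution, or we find a linear inequality that refutes the guess.

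This use of the ellipsoid method, often called round-or-cut, follows Carr et al. [4]. The clustering draws on region growing [10] and moat growing [11], and the use of balls that hold a fixed amount of demand comes from facility location [15].

Section 2 describes the traffic application, and Section 3 contains preliminary observations. The three results are proved in Sections 4–6.

## 2 Application to Traffic Management

In the model of [6], all traffic lights have period $\lambda$, and each road segment receives an adjustment to its nominal travel time. Straight-moving vehicles never need to stop if the adjusted times, signed by direction, sum to zero modulo $\lambda$ around every block. This is a modular circulation in the dual graph, whose vertices are the blocks.

The adjustments in [6] are delays. Suppose that vehicles may also be advised to travel faster than the nominal speed, and that we minimize the total absolute adjustment, weighted by traffic volume. The dual network is then two-way. As in [6], we assume that each segment is long enough to absorb its adjustment, here at most half a period in either direction. Theorem 1 then gives a schedule within a constant factor of optimal, however finely time is discretized. Theorem 3 also permits a fixed penalty for each segment on which the speed is changed.

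The choice of model matters. Our algorithm does not give a constant factor for delay-only schedules. Our hard instances are not planar, so they do not settle that case on road maps either.

## 3 Preliminaries

Here and in Sections 4 and 6, $G$ is undirected. We contract edges of weight zero and treat components separately. Thus $G$ is connected, $w_e\ge1$, and the demands sum to zero modulo $\lambda$, as is necessary for feasibility. We use standard facts about network flows from [1].

Divide all demands by $\lambda$, and put $b=d/\lambda$. A *solution* is a real flow $f$ with $\partial f\equiv b\pmod 1$. Its cost is $w\cdot|f|$. We write $\|t\|$ for the distance from $t$ to the nearest integer. Adding an integer to a flow value preserves feasibility, so each $|f_e|$ can be reduced to $\|f_e\|\le\frac12$.

Nothing is lost by allowing real flows. The vector $\lambda\,\partial f$ is integral, so an ordinary minimum-cost flow with this boundary can be chosen integral, and it costs at most $\lambda\,w\cdot|f|$.

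We will contract disjoint vertex sets, called *clusters*, to obtain a graph $H$. Its vertices are called *nodes*, and the demand of a node is the sum of the demands in its cluster. Loops are discarded. Parallel edges are kept, and every edge retains its name and weight. For a node set $A$, let $H[A]$ be the induced subgraph and $\delta A$ the set of edges with exactly one end in $A$. Balls are closed, and distances refer to $w$ unless stated otherwise.

Our lower bounds come from the following lemma. It says that thinly spread demand of one sign must travel.

**Lemma 1.** *Give the edges of $H$ lengths $a_e\ge0$. Let $S$ be a node set and let $\mu:S\to\mathbb R_{\ge0}$. Suppose that, for every $v\in S$, the nodes at $a$-distance less than $1$ from $v$ lie in $S$ and have total $\mu$-value at most $\frac12$. Then every flow $h$ with $\partial h\equiv\mu\pmod1$ on $S$ satisfies $\mu(S)\le4\,a\cdot|h|$.*

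*Proof.* Replace $h$ by a flow of minimum $a$-cost with the same real boundary. We may assume that its support is a forest. Root each tree, choose $t\in[0,\frac12)$ uniformly, and cut an edge if its ends have different values of $\lfloor2(\mathrm{depth}+t)\rfloor$, with depth measured by $a$. An edge $e$ is cut with probability at most $2a_e$, and every resulting piece has diameter less than $1$.

A piece $P$ that meets $S$ therefore lies in $S$ and has $\mu(P)\le\frac12$. Its net inflow is congruent to $\mu(P)$, so the cut edges incident to $P$ carry at least $\mu(P)$ in total. Sum over the pieces, noting that each cut edge is counted at most twice, and take expectations. ∎

## 4 Constant-Factor Approximation for Two-Way Networks

Call an inequality $a\cdot y\ge\gamma$ *valid* if $a\ge0$ and it holds for $y=|f|$ whenever $f$ is a solution. Most of this section is devoted to the following rounding lemma.

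**Lemma 2.** *Given a rational vector $x\ge0$ indexed by $E$, one can find in polynomial time either a solution of cost $O(w\cdot x)$ or a valid inequality that $x$ violates.*

Fix $x$, and put $\varepsilon=2^{-15}$. For a node set $A$ of $H$ and $s>0$, define the *load*
$$L_s(A)=\sum_{e\in E(H)\text{ with an end in }A}x_e\min(1,w_e/s).$$
Note that $L_s(A)\le(r/s)L_r(A)$ for $s\le r$. A node set $Y$ is *$r$-thin* if, for every $s\in(0,r]$, every ball $B$ of radius $s$ in $H[Y]$ has $L_s(B)\le8\varepsilon$. Subsets of an $r$-thin set are $r$-thin.

### 4.1 Cancellation in Thin Sets

In a thin set, an ordinary maximum flow cancels nearly all of the demand, unless $x$ can be refuted.

**Lemma 3.** *Let $Y$ be $r$-thin. In polynomial time one can find either a valid inequality violated by $x$, or a flow $g$ in $H[Y]$ with $|g|\le16x$ and*
$$\sum_{v\in Y}\|b(v)-\partial g(v)\|=O\big(x(\delta Y)+L_r(Y)\big).$$

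*Proof.* Represent the demand of each node of $Y$ by $\beta(v)\in[-\frac12,\frac12]$, and regard negative values as supplies. Let $g$ be an acyclic maximum flow from the supplies to the positive demands in $H[Y]$, with capacity $16x_e$ in either direction. We bound the unmet demand. The unused supply is bounded in the same way after reversing all signs.

Let $S$ be the set of nodes from which unmet demand is reachable in the residual network. All supply in $S$ is used, and every edge between $Y\setminus S$ and $S$ is saturated toward $S$. Decompose $g$ into paths from supplies to demands, and let $g'$ consist of the paths that start in $S$. These stay in $S$. Hence $\mu=\beta-\partial g'$ takes values in $[0,\frac12]$ on $S$, and
$$\mu(S)=(\text{unmet demand})+16\,x(E(S,Y\setminus S)).$$
It suffices to bound $\mu(S)$. The same identity gives
$$x(\delta S)\le x(\delta Y)+\mu(S)/16.\tag{1}$$

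We partition $S$ as follows, starting with $U=S$. Let $s\le r/2$ be the smallest radius at which some ball of $H[U]$ has $\mu$-value greater than $\frac12$, and let $v$ be the center of such a ball. Since no single node has that much value, $s>0$. Let $B$ be the ball of radius $2s$ about $v$ in $H[U]$. By thinness, $L_s(B)\le16\varepsilon$.

A uniformly random radius in $[s,2s]$ cuts an edge $e$ with probability at most $\min(1,w_e/s)$. We can thus choose a ball $A$ about $v$, with radius in this range, such that $x(E(A,U\setminus A))\le16\varepsilon$. Make $A$ a part, put $s_A=s$, remove $A$ from $U$, and repeat. When no suitable $s$ exists, the remaining nodes form a last part $A$, with $s_A=r/2$. At most $2\mu(S)$ parts precede it.

Set $a_e=\min(1,w_e/s_A)$ if $e$ lies inside a part $A$. Set $a_e=1$ for all other edges with an end in $S$, and $a_e=0$ elsewhere. A path of $a$-length less than $1$ that starts in $A$ stays in $A$ and has weight less than $s_A$. Every ball of radius less than $s_A$ in $H[A]$ has $\mu$-value at most $\frac12$. So Lemma 1 applies to $h=f-g'$ for every solution $f$, and the inequality
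$$a\cdot y\ \ge\ \mu(S)/4-a\cdot|g'|\tag{2}$$
is valid. If $x$ violates it, we return it.

Otherwise, let $I$ be the sum of $a_ex_e$ over the edges of $H[S]$. Each part other than the last contributes at most $16\varepsilon$ through its internal edges, and at most $16\varepsilon$ through its edges to later parts. Thus $I\le64\varepsilon\mu(S)+2L_r(Y)$. Since $a\cdot x=I+x(\delta S)$ and $a\cdot|g'|\le16I$, inequalities (1) and (2) give
$$\mu(S)\le4x(\delta S)+68I\le4x(\delta Y)+\left(\tfrac14+4352\varepsilon\right)\mu(S)+136L_r(Y).$$
The coefficient of $\mu(S)$ on the right is less than $\frac12$, which proves the bound. ∎

### 4.2 Clustering

We now build a hierarchy of clusters from $x$ alone. Each cluster $Q$ has a *scale* $r_Q$ and a *charge* $\kappa_Q$. It is *active* if $\kappa_Q>\varepsilon$. Initially each vertex $v$ is a cluster of scale $\frac18$ and charge $x(\delta v)$.

There is a phase for each of $r=1,8,64,\dots$, ending with the first $r\ge w(E)$. Let $H$ be the contracted graph at the start of phase $r$. The phase has three steps.

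1. Call a node *heavy* if the ball $B$ of radius $r$ about it has $L_r(B)>\varepsilon$. Choose a maximal set of heavy nodes at pairwise distance greater than $2r$. These nodes, together with all active nodes, form the set $C_r$ of *centers*.
2. Start with each center as a separate *core*. While two cores are within distance $10r$, join the closest two by a shortest path, and include this path in the merged core. The interior of the path meets no existing core.
3. For each final core, let $\ell(u)$ denote the distance of $u$ from it, and put $\kappa=L_r(\{\ell\le5r\})$. Choose $\rho$ by Lemma 4 below. Contract $Z=\{\ell\le\rho\}$ to a new cluster of scale $r$ and charge $\kappa$.

The sets $\{\ell\le5r\}$ of different cores are disjoint. A cluster made in Step 3 counts as new even if it consists of a single old node.

If the last phase has a center, it produces the single cluster $V$. If it has none, we finish by forming the cluster $V$ directly, with scale $r$ and charge $L_r(V(H))\le w\cdot x/r$.

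The radius must be good at all smaller scales at once. We choose it by the argument of Riesz's rising sun lemma.

**Lemma 4.** *One can compute $\rho\in[2r,3r]$ with the following property. For every $s\in(0,r]$, the sum of $x_e\min(1,w_e/s)$, over the edges that are not inside $Z$ and have an end with $\ell\le\rho+2s$, is at most $7\kappa$.*

*Proof.* Let $\ell_e$ be the smaller value of $\ell$ at the ends of $e$. Only edges with $\ell_e\le5r$ matter. Among these, the edges with $w_e\ge r$ contribute at most $\kappa$. Give each of the others the interval $[\ell_e,\ell_e+2w_e]$, and let $\psi(t)$ be the sum of $x_e$ over the intervals containing $t$. Then $\int\psi\le2r\kappa$.

Let $\rho\ge2r$ be the smallest maximizer of the piecewise linear function
$$\int_{2r}^{\rho}\psi(t)\,dt-2\kappa(\rho-2r).$$
This function is zero at $2r$ and nonpositive from $3r$ on, so $\rho\le3r$. By maximality, $\int_\rho^{\rho+3s}\psi\le6\kappa s$.

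Every edge in the sum satisfies $\rho-w_e<\ell_e\le\rho+2s$. If $w_e<r$, its interval therefore meets $[\rho,\rho+3s]$ in length at least $\min(w_e,s)$. These edges contribute at most $6\kappa$. ∎

Taking $s=1$, we see that every cluster satisfies
$$x(\delta Q)\le7\kappa_Q.\tag{3}$$

**Lemma 5.** *At the start of phase $r$, the inactive nodes form an $(r/8)$-thin set, and every active node has scale $r/8$.*

*Proof.* For $r=1$, balls of radius at most $\frac18$ are single vertices, and the claim is immediate. Each phase absorbs all the active nodes, which gives the second assertion. For the first, assume the claim at the start of phase $r$. Let $B$ be a ball of radius $s\le r$ in the subgraph induced by the inactive nodes after this phase.

Suppose that $B$ contains a new cluster $Z$. Different new clusters are more than $4r$ apart. Thus the other nodes of $B$ are old nodes with $\ell\le\rho+2s$, and Lemma 4 gives $L_s(B)\le7\kappa_Z\le7\varepsilon$.

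Otherwise, $B$ is contained in a ball of radius $s$ in the old subgraph of inactive nodes. If $s\le r/8$, the induction hypothesis applies. Suppose that $s>r/8$. Every heavy node was within $2r$ of a center and has been absorbed, so the center of $B$ was not heavy. Hence $L_s(B)\le8L_r(B)\le8\varepsilon$. ∎

The next lemma is the reason that the number of phases does not enter the approximation factor.

**Lemma 6.** *Summing over all phases and all clusters ever formed,*
$$\sum_r r|C_r|+\sum_Q r_Q\kappa_Q=O(w\cdot x).$$

*Proof.* Observe that $rL_r(A)$ is the sum of $x_e\min(r,w_e)$ over the edges incident to $A$. Consider the following sets in phase $r$: the balls of radius $r$ about the chosen heavy nodes, and the sets $\{\ell\le5r\}$ that produce active clusters. Each of these two families is disjoint, so an edge is incident to at most four such sets per phase.

Suppose that $e$ is incident to such a set and $w_e\le r$. In the first case, both ends of $e$ are within $2r$ of a center, and $e$ is contracted in this phase. In the second case, both ends are within $6r$ of a new active cluster, and $e$ is contracted by the end of the next phase, if there is one. Thus $e$ is counted in at most two phases with $r\ge w_e$. Its contributions for $r<w_e$ form a geometric series. The sum of $rL_r(A)$ over all these sets is therefore $O(w\cdot x)$.

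The initial clusters, and the cluster $V$ if it is formed directly, also contribute $O(w\cdot x)$ to $\sum r_Q\kappa_Q$. It follows that $\sum r_Q\kappa_Q$ over the active clusters is $O(w\cdot x)$.

A chosen heavy node with ball $B$ has $r<rL_r(B)/\varepsilon$. An active center $Q$ has $r<8r_Q\kappa_Q/\varepsilon$. Hence $\sum_r r|C_r|=O(w\cdot x)$. Finally, Step 3 creates at most $|C_r|$ clusters, and each inactive one has $r_Q\kappa_Q\le\varepsilon r$. ∎

### 4.3 Routing

Contracted clusters are not free to traverse, so we must pay for movement inside them. We *buy* a growing set $F$ of edges of $G$. A bought edge can carry any flow at cost at most $w_e/2$, because we reduce its value modulo $1$ at the end. Let $\mathrm{dist}_F$ denote distance in $G$ when the edges of $F$ have length zero. Put $\tau_Q=0$ for the initial clusters and $\tau_Q=16r_Q$ for all others.

**Lemma 7.** *One can choose a root $o(Q)\in Q$ for every cluster, and a set $F$ with $w(F)=O(w\cdot x)$, such that:*

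*(i) $\mathrm{dist}_F(v,o(Q))\le\tau_Q$ for all $v\in Q$;*

*(ii) $\mathrm{dist}_F(o(Q),o(Z))\le10r$ whenever $Q$ is absorbed into $Z$ in phase $r$.*

*Proof.* We proceed phase by phase. In phase $r$, all old nodes have $\tau_Q\le2r$. By (i), a path in $H$ lifts to a walk in $G$ between the roots of its end nodes. The $\mathrm{dist}_F$-length of this walk is at most the weight of the path, plus $\tau_Q$ for each end node, plus $2\tau_Q$ for each interior node.

For a new cluster $Z$, let $o(Z)$ be the root of one of its centers. Buy the lift of every path used to build its core. Each lift costs at most $14r+2\sum\tau_Q$, with the sum taken over the interior nodes. Mark all nodes of the core. The roots of marked nodes are at distance zero from $o(Z)$.

While some node in $Z$ violates (ii), follow a shortest path from it toward the core, stopping at the first marked node. This path lies in $Z$ and has weight at most $3r$. Let $T$ be the sum of $\tau_Q$ over its unmarked nodes. Its lift has length at most $5r+2T$ and greater than $10r$, so the length is at most $4T$. Buy the lift and mark these nodes.

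When this process stops, (ii) holds, and (i) follows because $10r+2r\le16r$. If $V$ is formed directly, any old root will do and no purchase is needed, since $r\ge w(E)$.

A cluster is marked at most once, in the phase in which it is absorbed. Fewer than $|C_r|$ paths build the cores of phase $r$. Consequently
$$w(F)\le14\sum_r r|C_r|+4\sum_{Q\text{ marked}}\tau_Q\le78\sum_r r|C_r|,$$
and Lemma 6 completes the proof. ∎

*Proof of Lemma 2.* We construct a flow $f$ in $G$ by following the hierarchy. The invariant is that, modulo $1$, the remaining demand $b-\partial f$ equals $b(Q)$ at the root of each current cluster $Q$ and is zero elsewhere. It holds initially with $f=0$.

Suppose that $Z$ is formed in phase $r$, and let $Y$ be the set of its inactive old nodes. By Lemma 5, $Y$ is $(r/8)$-thin. Apply Lemma 3. If it returns an inequality, we are done. Otherwise it returns a flow $g$.

For each edge $e$ joining nodes $Q,Q'$ of $Y$, send $g_e$ between their roots along the lift of $e$. With bought edges free, this costs at most
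$$16x_e(w_e+\tau_Q+\tau_{Q'}).\tag{4}$$
Next, move the remaining demand at each old root in $Z$ to $o(Z)$, using its representative of least absolute value. This is free for active nodes, since they are centers. By Lemmas 3 and 7(ii), the cost for the nodes of $Y$ is
$$O\big(r\,x(\delta Y)+rL_{r/8}(Y)\big).\tag{5}$$
The invariant now holds for $Z$.

Each edge incurs (4) at most once, because it then becomes internal to a cluster. By (3) and Lemma 6, these costs sum to at most
$$16\,w\cdot x+16\sum_Q\tau_Q\,x(\delta Q)=O(w\cdot x).$$
In (5), we have $L_{r/8}(Y)\le8\kappa_Z$. By (3), we also have $x(\delta Y)\le7\kappa_Z+7\sum\kappa_Q$, where the sum is over the active nodes absorbed into $Z$. Each of these has $r=8r_Q$. By Lemma 6, the costs (5) also sum to $O(w\cdot x)$.

At the end the only cluster is $V$, whose demand is zero modulo $1$. Thus $f$ is a solution. After reducing its values modulo $1$, the bought edges cost at most $w(F)/2=O(w\cdot x)$. There are $O(1+\log w(E))$ phases, each using polynomially many shortest-path and maximum-flow computations. ∎

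### 4.4 Final Construction

It remains to find a vector $x$ that cannot be refuted. We use the central-cut ellipsoid method [12, Theorem 3.2.1] in the following form. Suppose that a convex body lies in a known ball, and that a polynomial time procedure, given a rational point, either stops or separates the point from the body. Given a positive lower bound on the volume, the method reaches a point at which the procedure stops. Its running time is polynomial in the input size and in the encoding lengths of the radius and the volume bound.

Assume that some demand is nonzero, and let $f^*$ be an optimal solution with $|f^*|\le\frac12$. Its cost $\mathrm{OPT}$ lies between $1/\lambda$ and $w(E)/2$. Suppose that $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$, and consider the box
$$K=\{y:\ |f^*_e|\le y_e\le|f^*_e|+T/w(E)\text{ for all }e\}.$$
It lies in $[0,2]^E$ and has volume $(T/w(E))^{|E|}$. Its points satisfy $y\ge0$, $w\cdot y\le2T$, and every valid inequality.

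Given a query point $x$, we first test $x\ge0$ and $w\cdot x\le2T$, and we then apply Lemma 2. Either we separate $x$ from $K$, or we stop with a solution of cost $O(T)$. We run the method, up to its time bound, for each $T=2^i/\lambda\le w(E)$ with $i\ge0$. We keep the cheapest solution found and make it integral as in Section 3.

**Theorem 1.** *There is an absolute constant $\alpha$ such that $\lambda$-CMD on two-way networks has a deterministic $\alpha$-approximation. Its running time is polynomial in the input size, with $\lambda$ and the weights written in binary.*

More generally, suppose that every edge $e=(u,v)$ of a directed network has a return path from $v$ to $u$ of weight at most $\beta w_e$, where $\beta\ge1$. Solving the undirected instance and sending negative flow values along return paths gives an $\alpha\beta$-approximation.

## 5 Hardness on One-Way Networks

In this section, we show that without return paths the factor must grow polynomially with the modulus.

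**Theorem 2.** *There are constants $c>0$ and $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, no polynomial time algorithm approximates $\lambda$-CMD on general directed networks within $c(\lambda/\log\lambda)^{1/4}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The reduction is from label cover. An instance consists of a biregular bipartite graph with sides $U,U'$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ *satisfies* $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. By [2,16], there is a constant $k$ such that the following holds for every fixed $\eta\in(0,\frac12)$. Among instances with $|\Sigma|\le\eta^{-k}$, it is NP-hard to distinguish satisfiable ones from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

We may assume that $|U|=|U'|=N$. To achieve this, replace each vertex by as many copies as there are vertices on the opposite side, and each edge by a complete bipartite graph. Choosing one random copy of each vertex shows that the satisfiable fraction does not increase.

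Our network adapts the reductions for fixed-cost flow in [5,8]. A modular circulation has no capacities, and simulating a capacity costs something even when it goes unused. We therefore keep the number of capacities small by random sampling, in the spirit of [7].

For an integer $t$, put
$$R=200t^2,\qquad\eta=\frac1{200tR},\qquad D=4t\lceil\log_2(6\eta^{-k})\rceil.$$
Choose the largest $t$ with $tRD\le\lambda$. Then $t=\Theta((\lambda/\log\lambda)^{1/4})$. The weights below become integers when multiplied by $\lambda$, and all unspecified demands are zero.

### 5.1 Label Gadget

A *link* between two vertices consists of a new vertex that receives an edge of weight $RD/\lambda$ from each of them. The two flow values must sum to $0$ or to $\lambda$. Thus a link is either idle, or it transfers an arbitrary nonzero residue at cost exactly $RD$.

Create a vertex of demand $-D$ for each $u\in U$, and one vertex $z$ of demand $ND$. For each $u\in U$ and $i\in\Sigma$, create a *hub* $(u,i)$ linked to $u$. For each $v\in U'$ and $j\in\Sigma$, create a hub $(v,j)$ linked to $z$. Finally, add a *bypass* edge of weight $\lambda$ from each $u\in U$ to $z$.

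### 5.2 Test Gadget

For each $u\in U$, create $2RD$ independent *tests*. A test chooses a uniformly random neighbor $v$ of $u$. It also chooses a set $T\subseteq\Sigma$ that contains each label independently with probability $1/R$. The test has a vertex $p$ of demand $1$, a vertex $q$ of demand $-1$, and the following edges of weight one:

- an edge from $q$ to $p$;
- an edge from $(u,i)$ to $p$ whenever $\pi_{uv}(i)\in T$;
- an edge from $q$ to $(v,j)$ whenever $j\in T$.

If the edges of a test cost less than $\lambda$ in total, then $p$ receives exactly one unit and $q$ sends exactly one. Either $q$ serves $p$, or the test is *used*, meaning that one hub serves $p$ while $q$ serves another hub.

### 5.3 Analysis

**Lemma 8.** *If the instance is satisfiable and $\lambda$ is sufficiently large, then with probability at least $9/10$ there is a $\lambda$-CMD of cost at most $5NRD$.*

*Proof.* Fix a satisfying labeling $\sigma$. The number of tests of $u$ with $\sigma(v)\in T$ is binomial with mean $2D$, so it is less than $D$ with probability at most $e^{-D/4}$.

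If there are at least $D$ such tests, transfer the supply of $u$ to $(u,\sigma(u))$. Use $D$ of these tests to deliver it to the hubs $(v,\sigma(v))$, which pass it through their links to $z$. Otherwise use the bypass of $u$. In all other tests, let $q$ serve $p$.

The links cost at most $2NRD$, and the tests cost at most $2NRD+ND$. By Markov's inequality, with probability at least $9/10$ the bypasses cost at most $10\lambda NDe^{-D/4}\le ND$. ∎

A *list assignment* gives each vertex of $U\cup U'$ a set $A(\cdot)$ of labels, with at most $t$ labels at each $u\in U$ and at most $tN$ labels in total. It *passes* a test if $T$ meets both $\pi_{uv}(A(u))$ and $A(v)$.

**Lemma 9.** *Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. With probability at least $1-2^{-ND/4}$, every list assignment passes fewer than $ND/2$ tests.*

*Proof.* Fix a list assignment, and put $I_{uv}=|\pi_{uv}(A(u))\cap A(v)|$. For a uniformly random edge, $\mathbb E|A(v)|\le t$. Hence the edges with $|A(v)|>R$ contribute at most $t^2/R$ to $\mathbb E I_{uv}$. A labeling chosen at random from the lists satisfies any other edge with probability at least $I_{uv}/(tR)$. It follows that
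$$\mathbb E I_{uv}\le t^2/R+tR\eta=1/100.$$

A test on $uv$ is passed with probability at most $I_{uv}/R+t|A(v)|/R^2$. The expected number of passed tests is thus at most $2ND(1/100+1/200)=3ND/100$. The tests are independent, and $ND/2$ exceeds six times this mean. By the Chernoff bound, the number passed reaches $ND/2$ with probability at most $2^{-ND/2}$.

A list assignment is a set of at most $tN$ of the $2N|\Sigma|$ hubs. There are at most $(6|\Sigma|)^{tN}\le2^{ND/4}$ such sets, and a union bound completes the proof. ∎

*Proof of Theorem 2.* Assume the conclusion of Lemma 9, and suppose that some $\lambda$-CMD costs at most $tNRD/4$. Call a hub *open* if one of its test edges carries flow. Either the link of an open hub costs $RD$, or the link is idle and the test edges at the hub carry a positive multiple of $\lambda\ge RD$. These costs are disjoint for different hubs, so at most $tN/4$ hubs are open.

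At most $N/4$ vertices of $U$ have more than $t$ open hubs. Since $\lambda\ge tRD$, at most $N/4$ vertices of $U$ use their bypass or have a test costing at least $\lambda$. Call the other vertices of $U$ *good*. There are at least $N/2$ of them.

The hubs of a good vertex send into its tests a total that is congruent to $D$ modulo $\lambda$, and hence is at least $D$. So at least $D$ of its tests are used. List the labels of the open hubs at the good vertices and at all vertices of $U'$, and leave the other lists empty. This list assignment passes at least $ND/2$ tests, a contradiction.

The optimum therefore exceeds $tNRD/4$. By Lemma 8, a $(t/20)$-approximation would distinguish the two kinds of label cover instance with bounded error. ∎

## 6 Concave Costs

We return to two-way networks, now with the cost $\sum_e w_e\phi(|f_e|)$ and $|f_e|\le\lambda/2$. Here $\phi$ is nondecreasing and concave, and $\phi(0)=0<\phi(1)$. We alternate between stages with linear costs and stages with fixed costs, as Guha, Meyerson and Munagala [14] do for single-sink network design. Theorem 1 supplies the linear stages.

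Normalize as in Section 3. Let $c(y)=\phi(\lambda y)$, interpolated linearly and extended as a constant beyond its last value. Then $c$ is subadditive and $c(y)/y$ is nonincreasing. Put $M=6(1+\alpha)$.

We select moduli $p_0<\dots<p_J=1$, all powers of two, and write $m_j=c(p_j)/p_j$. Let $p_0$ be the largest power of two that is at most $1/\lambda$. Let $p_{j+1}$ be the smallest power of two $p>p_j$ such that either $p=1$, or both
$$c(p)\ge2c(p_j)\qquad\text{and}\qquad c(p)/p\le m_j/M^2.\tag{6}$$
Let $u_{j+1}$ be the largest power of two that is at most $\max\{p_j,\ c(p_j)/(Mm_{j+1})\}$. Then $p_j\le u_{j+1}\le p_{j+1}$, and
$$c(p_j)/(2M)\le m_{j+1}u_{j+1}\le c(p_j).\tag{7}$$
If $j+1<J$, then (6) improves the upper bound in (7) to $c(p_j)/M$.

**Lemma 10.** *For all $y\ge0$, we have $\sum_j m_j\min(y,p_j)\le5c(y)$. For $j<J$, we have $c(y)=O(c(p_j))$ if $y\le u_{j+1}$, and $c(y)=O(m_{j+1}y)$ if $y\ge u_{j+1}$.*

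*Proof.* Each term of the sum is at most $c(y)$. Apart from the last term, those with $p_j\le y$ at least double from one to the next, and those with $p_j>y$ at least halve. This proves the first claim.

One of the conditions (6) fails at $p=p_{j+1}/2$. If it is the first, then $c(p_{j+1})\le4c(p_j)$. If it is the second, then $m_j\le2M^2m_{j+1}$. Since $c(y)\le c(p_i)+m_iy$ for every $i$, in either case $c(y)\le4c(p_j)+2M^2m_{j+1}y$. The remaining claims follow from (7). ∎

Start with the flow $f_0=0$. At the start of stage $j\ge1$, the remaining demands $b-\partial f_j$ will be multiples of $u_j$. Stage $j$, for $0\le j\le J$, has two steps.

1. Apply Theorem 1 to the remaining demands modulo $p_j$, after clearing denominators. This gives a flow $g_j$, after which the remaining demands are multiples of $p_j$. For $j\ge1$ we work in units of $u_j$, so the values of $g_j$ are multiples of $u_j$.
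2. If $j<J$, find a forest $F_j$ in which the remaining demand of every component is a multiple of $u_{j+1}$. Route the demands in $F_j$ modulo $u_{j+1}$, with values at most $u_{j+1}$. Add this flow and $g_j$ to $f_j$ to obtain $f_{j+1}$.

In Step 2, the sets whose demand is not a multiple of $u_{j+1}$ define a proper function in the sense of Goemans and Williamson [11]. Their algorithm returns such a forest of weight at most $2\,w\cdot y$, for every $y\ge0$ with $y(\delta S)\ge1$ on all these sets $S$.

Let $f^*$ be optimal for the concave cost, and define
$$A_j=m_j\,w\cdot\big(\min(|f^*|,p_j)+|f_j|\big).$$
Reducing $f^*-f_j$ modulo $p_j$ gives a candidate for Step 1. Hence $m_j\,w\cdot|g_j|\le\alpha A_j$.

Each set $S$ relevant to Step 2 has remaining demand at distance at least $p_j$ from the integers. So $f^*-f_j-g_j$ carries at least $p_j$ across $\delta S$. We may thus take $y=(\min(|f^*|,p_j)+|f_j|+|g_j|)/p_j$, which gives
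$$c(p_j)\,w(F_j)\le2(1+\alpha)A_j.$$
Combining the two bounds,
$$m_{j+1}\,w\cdot|f_{j+1}|\le(1+\alpha)\left(\frac{m_{j+1}}{m_j}+\frac{2m_{j+1}u_{j+1}}{c(p_j)}\right)A_j.$$
The right side is at most $A_j/2$ when $j+1<J$, and it is $O(A_j)$ when $j+1=J$. By the first part of Lemma 10, $\sum_jA_j$ is at most a constant times the optimal cost.

By the second part of Lemma 10, each flow added in stage $j$ has concave cost $O(A_j)$. For $g_0$ we use instead that $c(y)\le m_0y$, which holds because $c$ is linear on $[0,1/\lambda]$. By subadditivity, the solution $f_J+g_J$ is within a constant factor of optimal.

Finally, concavity allows us to push flow around any cycle of the support until an edge vanishes, without increasing the cost. Once the support is a forest, all values are multiples of $1/\lambda$, and we reduce them modulo $1$. There are $O(\log\lambda)$ stages, so we have the following.

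**Theorem 3.** *Let $\phi$ be a nondecreasing, concave, rational-valued function on $\{0,\dots,\lfloor\lambda/2\rfloor\}$ that has $\phi(0)=0$ and can be evaluated in polynomial time. On two-way networks, modular circulation with cost $\sum_e w_e\phi(|f_e|)$ has a deterministic polynomial time approximation whose factor is a constant independent of $\lambda$, $\phi$ and the network.*
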